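# Randomized multivariate quantile regions on $k$ atoms can need $k^{3/2}$ observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Randomized depth areas and membership functions were introduced in [Faugeras and Rüschendorf, 2019] as central quantile regions of exact level, defined also for discrete laws. Their empirical versions were shown there to be consistent. We study how fast these regions can be estimated from $n$ i.i.d. observations of a law with at most $k$ atoms, for large $k$. In every dimension $d\ge2$ and at every level, any estimator has worst-case risk at least a constant times $\min\{1,k^{3/4}/\sqrt n\}$. Order $k^{3/2}$ observations are thus necessary, although order $k$ suffice to learn the law in total variation. For $d=2,3$ and the loss averaged over the level, the empirical regions attain this bound up to a constant. For $d\ge4$ our bounds do not match. The extra cost comes from the copula step: in the plane, order $k\log^2k$ observations suffice when the marginals are known.

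## 1 Introduction

### 1.1 Copula-based quantile regions of a discrete law

In [Chernozhukov et al., 2017] and [Hallin et al., 2021], central regions are images of balls under an optimal transportation map. The reference law $\rho$ on the closed unit ball $B\subset\mathbb R^d$ has a uniform radius and an independent uniform direction, so its density is $\rho(s)=c_d|s|^{1-d}$. In [Faugeras and Rüschendorf, 2017, 2019], $\rho$ is transported to the copula of the data. For a finitely supported law $P$ with masses $p_x$ and marginal c.d.f.s $G_1,\dots,G_d$, the construction has three steps. We write $\lambda$ for the uniform law on $[0,1]^d$.

1. The distributional transform $G(x,v)$ has components $G_j(x_j-)+v_j\big(G_j(x_j)-G_j(x_j-)\big)$. It sends $P\otimes\lambda$ to the checkerboard copula
$$\nu=\sum_x p_x\,\mathrm{Unif}(I_x),\qquad I_x=\prod_{j}\big(G_j(x_j-),G_j(x_j)\big].$$

2. Let $Q$ be the optimal map from $\rho$ to $\nu$ for the quadratic cost, and let $R$ be its inverse, the rank map.

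3. The randomized depth area of level $\tau\in(0,1)$ and its membership function are
$$Z^\tau=\{(x,v):|R(G(x,v))|\le\tau\},\qquad z^\tau(x)=\lambda\{v:(x,v)\in Z^\tau\}.$$

The level is exact: $(P\otimes\lambda)(Z^\tau)=\tau$. The same steps applied to the empirical measure $P_n$ give $G_n,\nu_n,R_n,Z_n^\tau,z_n^\tau$. For an estimator $\hat Z=(\hat Z^\tau)_\tau$, put
$$L_\tau(\hat Z)=(P\otimes\lambda)(\hat Z^\tau\triangle Z^\tau),\qquad L(\hat Z)=\int_0^1L_\tau(\hat Z)\,d\tau .$$
Its membership function $\hat z^\tau$ satisfies
$$P|\hat z^\tau-z^\tau|\le L_\tau(\hat Z).\tag{1}$$
Theorem 3.1 and Corollary 3.2 in [Faugeras and Rüschendorf, 2019] state that both sides of (1) tend to zero almost surely for $\hat Z=Z_n$.

### 1.2 How many observations are needed?

The region is a function of $P$, and a law with $k$ atoms satisfies
$$\mathbb E\|P_n-P\|_{TV}\le\sqrt{k/n}.\tag{2}$$
One might therefore expect $n\gg k$ to be enough. We show that it is not. For $d\ge2$ and large $k$, the minimax risk over such laws is at least of order $\min\{1,k^{3/4}/\sqrt n\}$. For $d=2,3$ and the loss $L$, this is its exact order.

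The exponent has a heuristic explanation. A copula with $k$ boxes can lie within $1/k$ of a segment. On a stretch of length $\delta$, the sample locates the boxes relative to each other only up to $\sqrt{\delta/n}$, because their positions are values of the marginal c.d.f.s. A bump on this stretch changes the ranks by a constant once its height exceeds both the thickness $1/k$ and the scale $\delta^2$. The choice $\delta=k^{-1/2}$ gives $n\asymp k^{3/2}$.

We know of no earlier rate or lower bound for these regions. The closest results fall into three groups.

- Rates for transportation maps and ranks are given in [Hütter and Rigollet, 2021], [Ghosal and Sen, 2022] and [Manole et al., 2024]. They assume regularity of the map or its inverse, which fails uniformly over checkerboard copulas.

- For transport to a fixed finite set, the order $n^{-1/2}$ is established in [Pooladian et al., 2023], [Sadhu et al., 2024] and [Genans et al., 2025]. There the target sites do not move with the sample. Here they do, and their motion causes the lower bound.

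- Stability for arbitrary targets is studied in [Delalande and Mérigot, 2023] and [Letrouit and Mérigot, 2024]. The sharp $W_2$ exponent $1/3$ is obtained in [OpenAI, 2026] for uniform sources on convex bodies, and in [Letrouit and Manole, 2026] for log-concave ones. These bounds concern $Q$. Membership functions depend on $R$, and in our examples all the maps $Q$ have the same limit.

### 1.3 Outline

Section 2 describes the hard laws and states the lower bound. Section 3 gives upper bounds for the empirical regions. Section 4 treats known marginals and contingency tables in the plane. The longer proofs are in the Appendix.

### 1.4 Setting and notation

Throughout, $d\ge2$, the observations $X_1,\dots,X_n$ are i.i.d. with law $P$, and $\mathbb E$ is the expectation over the sample. The class $\mathcal P_k$ consists of the laws on $\mathbb R^d$ supported on at most $k$ points. Constants $C$ depend only on $d$. We use three standard facts; see [Brenier, 1991] and [Villani, 2009], Theorem 5.10 and Corollary 5.23.

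- **Duality.** For an absolutely continuous law $\nu$ on $[0,1]^d$, there are convex functions on $\mathbb R^d$ with
$$\phi(s)=\max_{u\in[0,1]^d}\{s\cdot u-\psi(u)\},\qquad \psi(u)=\max_{s\in B}\{s\cdot u-\phi(s)\},$$
such that $Q=\nabla\phi$ holds $\rho$-a.e. and $R=\nabla\psi$ holds $\nu$-a.e. The gap
$$D(s,u)=\phi(s)+\psi(u)-s\cdot u$$
is nonnegative when $s\in B$ or $u\in[0,1]^d$. It vanishes a.s. under the optimal coupling.

- **Stability.** If laws on $[0,1]^d$ converge weakly, the optimal maps from $\rho$ to them converge in $\rho$-probability.

- **Rearrangement.** Among couplings of two compactly supported laws on $\mathbb R$, the comonotone one is the unique maximizer of the expected product.

## 2 A lower bound for membership functions

### 2.1 A family of V-shaped laws

Let $M\ge1$, let $b\ge4M$ be an integer, and put $m=b^2$ and $a=M/m$. The common support of our laws is
$$x_i=(i,|i|,\dots,|i|),\qquad i=\pm1,\dots,\pm m .$$
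For $\theta\in[0,1]^b$, define a row of $b$ tents on $[0,1]$ by
$$\zeta_\theta(r)=\theta_{\lceil br\rceil}\,\mathrm{dist}(br,\mathbb Z),\qquad\zeta_\theta(0)=0.$$
For $1\le i\le m$, set
$$P_\theta\{x_i\}=\frac1{2m},\qquad P_\theta\{x_{-i}\}=\frac1{2m}+a\Big[\zeta_\theta\Big(\frac im\Big)-\zeta_\theta\Big(\frac{i-1}m\Big)\Big].\tag{3}$$
Since $\zeta_\theta$ is $b$-Lipschitz, each perturbation has size at most $M/(bm)\le1/(4m)$. The perturbations sum to zero, so $P_\theta\in\mathcal P_{2m}$.

The masses on the right arm of the V do not depend on $\theta$, but the positions of its boxes in the copula space do. Let $j(i)=\lceil i/b\rceil$ be the block of the atom $x_i$, and let $z^\tau_\theta$ be the membership function of $P_\theta$. Atoms whose block has a low tent tend to be pushed out of the central region.

**Proposition 2.1.** *Let $0<\tau_0<1/2$. There are $\varepsilon\in(0,1)$ and $M\ge1$, depending only on $d$ and $\tau_0$, with the following property. If $b\ge4M$, $\tau\in[\tau_0,1-\tau_0]$ and $\theta$ is uniform on $[0,1]^b$, then*
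$$\frac1m\sum_{i=1}^m\Big(E\big[z^\tau_\theta(x_i)\big]-E\big[z^\tau_\theta(x_i)\mid\theta_{j(i)}\le\varepsilon\big]\Big)\ge\frac{\tau_0}2.\tag{4}$$

The proof shows that the transport sorts first along the arm and then across it. This adapts to an oscillating target the passage from Brenier's map to Knothe's map in [Carlier et al., 2010].

### 2.2 The lower bound

**Theorem 2.2.** *Let $d\ge2$ and $0<\tau_0<1/2$. There are $c>0$ and $k_0$, depending only on $d$ and $\tau_0$, such that the following holds for $k\ge k_0$. Take $M$ from Proposition 2.1 and $b=\lfloor\sqrt{k/2}\rfloor$, so that $P_\theta\in\mathcal P_k$. For every $n\ge1$, every $\tau\in[\tau_0,1-\tau_0]$ and every estimator $\hat z$,*
$$\int_{[0,1]^b}\mathbb E_\theta\,P_\theta|\hat z-z_\theta^\tau|\,d\theta\ \ge\ c\min\Big\{1,\frac{k^{3/4}}{\sqrt n}\Big\}.$$

By (1), the same bound holds for randomized depth areas. The estimator may know the support, and may know that all masses are within a factor $1+O(k^{-1/2})$ of uniform.

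The theorem also limits the smoothed regions of [Faugeras and Rüschendorf, 2019], Section 4. For an absolutely continuous law, $Z^\tau$ is an ordinary subset of $\mathbb R^d$.

**Corollary 2.3.** *For $d\ge2$ and $\tau\in(0,1)$ there is $c>0$ such that, for every $n$ and every set estimator $\hat Z$, some absolutely continuous $P$ satisfies $\mathbb E\,P(\hat Z\triangle Z^\tau)\ge c$.*

*Proof.* Let $(X,V)\sim P_\theta\otimes\lambda$. The law of $X+V$ is absolutely continuous, and its vector of marginal c.d.f.s at $x+v$ is $G(x,v)$. Its region is therefore $\{x+v:(x,v)\in Z_\theta^\tau\}$, up to a null set. Given a sample from $P_\theta$, add independent uniform vectors, apply $\hat Z$, and average $\lambda\{v:x+v\in\hat Z\}$ over the added vectors. This estimates $z_\theta^\tau(x)$ with no larger risk. Apply Theorem 2.2 with $k\ge\max\{k_0,n\}$. □

**Remark 1** (On the univariate case). For $d=1$ one has $R(u)=R_n(u)=2u-1$. Hence $L(Z_n)\le2\|G_n-G\|_\infty$, whose mean is $O(n^{-1/2})$ for every law. The dependence on $k$ is a multivariate effect.

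## 3 Convergence rates of the randomized depth areas

### 3.1 Error of the empirical ranks

The sample changes both the masses of the boxes and their positions. To separate these effects, put the empirical masses $\hat p_x$ on the true boxes:
$$\tilde\nu=\sum_x\hat p_x\,\mathrm{Unif}(I_x).$$
Let $\tilde R$ be the optimal map from $\tilde\nu$ to $\rho$.

**Theorem 3.1.** *Let $P$ have at most $K$ atoms, and let each coordinate take at most $k$ values, where $2\le k\le K$. Put $\kappa=\log^2K$ if $d=2$. If $d\ge3$, put $\kappa=K^{(d-2)/(d-1)}$ and assume $n\ge K^{3/2}$. Then*
$$\mathbb E\int|\tilde R\circ G-R\circ G|\,d(P_n\otimes\lambda)\le C\sqrt{\frac{k\kappa}n}.\tag{5}$$
*If also $n\ge k^{3/2}$, then*
$$\mathbb E\int|R_n\circ G_n-R\circ G|\,d(P_n\otimes\lambda)\le C\sqrt{\frac{k(\kappa+\sqrt k)}n}.\tag{6}$$

No lower bound on the masses and no regularity of the maps is required.

### 3.2 The minimax rate

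At an unobserved atom, $Z_n^\tau$ depends on how $R_n$ is defined outside a set of full $\nu_n$-measure. The next result holds for every measurable convention.

**Corollary 3.2.**

1. *Let $d\in\{2,3\}$. There are $c,C,k_0>0$ such that, for all $k\ge k_0$ and $n\ge1$,*
$$c\min\Big\{1,\frac{k^{3/4}}{\sqrt n}\Big\}\le\inf_{\hat Z}\sup_{\mathcal P_k}\mathbb E L(\hat Z)\le\sup_{\mathcal P_k}\mathbb E L(Z_n)\le C\min\Big\{1,\frac{k^{3/4}}{\sqrt n}\Big\}.$$

2. *Let $d\in\{2,3\}$, fix $\tau\in(0,1)$, and let $k=k_n$. If $k_n=o(n^{2/3})$, then $\sup_{\mathcal P_k}\mathbb E L_\tau(Z_n)\to0$. Otherwise no estimator has this property.*

3. *For $d\ge4$ and $k\ge2$, one has $\sup_{\mathcal P_k}\mathbb E L(Z_n)\le Ck^{1-1/(2d-2)}/\sqrt n$.*

*The same statements hold for membership functions, with $P|\hat z^\tau-z^\tau|$ in place of $L_\tau$.*

*Proof.* The lower bounds follow from Theorem 2.2 and (1). For item 1, integrate the bound of that theorem over $\tau\in[1/4,3/4]$.

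For the upper bounds we may assume $n\ge k^{3/2}$, since the losses are at most one. Let $\mathcal I$ be the integral in (6). For $s,s'\in B$, the levels $\tau$ that separate $|s|$ from $|s'|$ form an interval of length at most $|s-s'|$. Hence
$$L(Z_n)\le\mathcal I+\|P_n-P\|_{TV}.$$
Since $|R\circ G|$ is uniform under $P\otimes\lambda$, Markov's inequality also gives
$$L_\tau(Z_n)\le2\eta+\mathcal I/\eta+\|P_n-P\|_{TV}\qquad\text{for all }\eta>0.$$
Conclude with (2) and with (6) for $K=k$. □

## 4 The bivariate case

### 4.1 Known marginals

If the marginals are known, one can compute $\tilde Z^\tau=\{(x,v):|\tilde R(G(x,v))|\le\tau\}$.

**Corollary 4.1.** *For $d=2$, $k\ge2$ and $n\ge1$, one has $\sup_{\mathcal P_k}\mathbb E L(\tilde Z)\le C\sqrt{k/n}\,\log k$.*

*Proof.* Repeat the preceding proof with (5) in place of (6). □

Knowing two univariate c.d.f.s thus lowers the required sample size from order $k^{3/2}$ to at most order $k\log^2k$. Estimation of the copula function itself behaves differently: there, ignoring known marginals can even reduce the asymptotic variance [Genest and Segers, 2010].

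### 4.2 Contingency tables

Let $\mathcal T_k$ be the class of bivariate laws whose coordinates each take at most $k$ values. Such a law can have $k^2$ atoms, most of them unobserved when $n\ll k^2$. We handle these by adding the query point to the sample. Declare $(x,v)\in Z_n^{+,\tau}$ if $(x,v)$ belongs to the empirical region of level $\tau$ computed from $X_1,\dots,X_n,x$.

**Corollary 4.2.** *For $d=2$, $k\ge k_0$ and $n\ge1$, the minimax risk over $\mathcal T_k$ for the loss $L$ is of order $\min\{1,k^{3/4}/\sqrt n\}$. This order is attained by $Z_n^+$.*

*Proof.* The lower bound holds because $\mathcal P_k\subset\mathcal T_k$. For the upper bound, assume $n\ge k^{3/2}$ and take $X_{n+1}$ as the query point. By exchangeability,
$$\mathbb E L(Z_n^+)\le\mathbb E\int|R_{n+1}\circ G_{n+1}-R\circ G|\,d(P_{n+1}\otimes\lambda).$$
Apply (6) with $K=k^2$, for which $\kappa\le C\sqrt k$. □

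## Conclusion

The results show how far the consistency theorems of [Faugeras and Rüschendorf, 2019] can be made quantitative under i.i.d. sampling.

- In every dimension $d\ge2$, the depth areas of a law on $k$ atoms can require $\sqrt k$ times more observations than the law itself, up to a constant.

- For $d=2,3$ and large $k$, the bandwidth-free empirical regions are minimax up to a constant for the level-averaged loss. No smoothing improves their order.

- In the plane, a full $k\times k$ table is no harder, in order, than a law with $k$ atoms.

- Two questions are left open. For $d\ge4$, we only place the required sample size between the orders $k^{3/2}$ and $k^{2-1/(d-1)}$. At a single fixed level and for $d=2,3$, we obtain the exact consistency threshold but no matching upper rate.

## 5 Appendix: Proofs

### 5.1 Proofs of the lower bounds

#### 5.1.1 Proof of Proposition 2.1

Put $\xi(s)=s_2+\dots+s_d$ and $\sigma(s)=s_1/2+\xi(s)$. Let $\rho_+$ be $\rho$ conditioned on $\{s_1>0\}$. Under $\rho_+$, the pair $(\sigma,\xi)$ has a density that is positive on an open convex set and zero outside it. So the c.d.f. $F$ of $\sigma$ is continuous, and strictly increasing on the support.

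Let $\omega(s)$ be the conditional c.d.f. of $\xi$ given $\sigma=\sigma(s)$, evaluated at $\xi(s)$. Under $\rho_+$ it is uniform and independent of $\sigma$. Let $\mu$ be the law of $W\min\{W',1-W'\}$, with $W,W'$ independent and uniform on $[0,1]$. Let $y^*(s)$ be the $\omega(s)$-quantile of $\mu$, and set $y^*=0$ off the half ball. Under $\rho_+$, $y^*$ has law $\mu$ and is independent of $\sigma$.

**Step 1: choice of $\varepsilon$.** For a real $w$, let $\xi_*(w)$ be the minimum of $\xi$ on the compact set
$$\{s:\ |s|\le1-\tau_0,\ s_1\ge0,\ \sigma(s)=w\},$$
with $\xi_*(w)=+\infty$ if this set is empty. Put $\omega_*(w)=\rho_+(\xi\le\xi_*(w)\mid\sigma=w)$.

A small move from a minimizer in the direction $(2,-1,0,\dots,0)$ preserves $\sigma$, lowers $\xi$ and enters the open half ball. Hence $\omega_*(\sigma)>0$ holds $\rho_+$-a.s. Since $\mu\{0\}=0$, we can fix $\varepsilon\in(0,1)$ with
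$$\rho_+\big(\omega_*(\sigma)\le\mu[0,\varepsilon]\big)\le\tau_0/4.\tag{7}$$

From now on, limits are taken along an arbitrary sequence of pairs $(M,b)$ with $M\to\infty$ and $b\ge4M$. Along it, $1/m\le a\to0$.

**Step 2: the limit of the maps.** Let $(X,V)\sim P_\theta\otimes\lambda$ and $U=G(X,V)$. By (3),
$$P_\theta(-i\le X_1<0)=\frac i{2m}+a\zeta_\theta\Big(\frac im\Big),\qquad P_\theta(X_j\le i)=\frac im+a\zeta_\theta\Big(\frac im\Big)\quad(j\ge2),$$
where subscripts on $X$ denote coordinates. Thus $\big|U_j-|2U_1-1|\big|\le Ca$ for $j\ge2$, and $U_1$ is uniform. For any choice of the parameters $\theta$, the copulas therefore converge weakly to the law of $(W,|2W-1|,\dots,|2W-1|)$.

The optimal map from $\rho$ to this law is
$$Q_0=\nabla\big[s_1/2+\Phi(|s_1|/2+\xi(s))\big],\qquad\Phi'=F.$$
Indeed, the potential is convex because $\Phi$ is convex and nondecreasing. Its gradient has the required law because, under $\rho$, the variable $F(|s_1|/2+\xi)$ is uniform and independent of the sign of $s_1$. By stability, the maps $Q_\theta$ converge to $Q_0$ in $\rho$-probability, uniformly in $\theta$. Stability also shows that, for fixed $(M,b)$, the optimal coupling is weakly continuous in $\theta$, so we may randomize $\theta$.

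Let $\theta$ be uniform, and **condition on $X_1>0$** for the rest of the proof. This event has probability $1/2$ for each $\theta$. Put
$$S=R_\theta(U),\qquad r=2U_1-1,\qquad\Theta=\theta_{\lceil br\rceil},\qquad y=\zeta_\theta(r).$$
Then $r$ is uniform and independent of $\theta$, and $X=x_{\lceil mr\rceil}$. Given $\theta$, the law $\rho_\theta$ of $S$ is $\rho$ conditioned on $\{Q_{\theta,1}>1/2\}$. The convergence of $Q_\theta$ gives
$$\sup_\theta\|\rho_\theta-\rho_+\|_{TV}\to0,\qquad r-F(\sigma(S))\to0\ \text{ in probability}.\tag{8}$$

The function $r\mapsto r+a\zeta_\theta(r)$ has slopes in $[3/4,5/4]$. So $|U_j-r-ay|\le2/m$ for $j\ge2$, and for all $s\in B$,
$$\big|s\cdot U-s_1/2-r\,\sigma(s)-a\,y\,\xi(s)\big|\le C/m.\tag{9}$$

**Step 3: a competing coupling.** We show that
$$\liminf E[y\,\xi(S)]\ge\int y^*\xi\,d\rho_+.\tag{10}$$

Let $N=\lceil bM^{-1/4}\rceil$, and split $[0,1]$ into equal intervals $A_1,\dots,A_N$. Note that $b/N\to\infty$. Given $\theta$, let $r^*=F_\theta(\sigma(S))$, where $F_\theta$ is the continuous c.d.f. of $\sigma$ under $\rho_\theta$. Then $r^*$ is uniform. Still given $\theta$, let $\alpha_l$ be the law of $y^*(S)$ given $r^*\in A_l$, and let $\mu_l$ be the law of $y$ given $r\in A_l$. Both are close to $\mu$ on average, as we now check.

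The index $l$ of the interval containing $r^*$ is a function of $\sigma(S)$. Under $\rho_+$, the variable $y^*$ is independent of this index and has law $\mu$. Comparing the joint laws of the index and $y^*$ under $\rho_\theta$ and $\rho_+$ gives
$$\frac1N\sum_l\|\alpha_l-\mu\|_{TV}\le2\|\rho_\theta-\rho_+\|_{TV}.$$

Each $A_l$ contains at least $b/N-2$ complete blocks. So at each point, the c.d.f. of $\mu_l$ is within $2N/b$ of an average of at least $b/N-2$ i.i.d. variables in $[0,1]$, whose mean is the c.d.f. of $\mu$ at that point. Integrating over $[0,1]$ gives $E\,W_1(\mu_l,\mu)\le C\sqrt{N/b}$, where $W_1$ is the Wasserstein distance.

Given $\theta$ and $r^*\in A_l$, couple $y^*(S)$ with a variable $y'\sim\mu_l$, optimally for $W_1$. Then draw $U'$ from the conditional law of $U$ given $\theta$, $r\in A_l$ and $y=y'$. Put $r'=2U_1'-1$. Given $\theta$, the triple $(U',r',y')$ has the law of $(U,r,y)$. Moreover $E|y'-y^*(S)|\to0$, so by (8),
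$$E[y'\xi(S)]\to\int y^*\xi\,d\rho_+.\tag{11}$$

Given $\theta$ and $r^*\in A_l$, both $r^*$ and $r'$ are uniform on $A_l$, and $\sigma(S)$ lies in an interval. For different $l$, these intervals are non-overlapping subsets of $[-\sqrt d,\sqrt d]$. Subtracting a constant from $\sigma(S)$ on each of them gives $E[(r^*-r')\sigma(S)]\le2\sqrt d/N^2$. By rearrangement,
$$E[r\,\sigma(S)]\le E[r^*\sigma(S)]\le E[r'\sigma(S)]+2\sqrt d/N^2.$$

The gap of $P_\theta$ vanishes at $(S,U)$ and is nonnegative at $(S,U')$. Hence $E[S\cdot U]\ge E[S\cdot U']$. Applying (9) to both sides yields
$$E[y\,\xi(S)]\ge E[y'\xi(S)]-\frac Ca\Big(\frac1{N^2}+\frac1m\Big)\ge E[y'\xi(S)]-CM^{-1/2}.$$
With (11), this proves (10).

**Step 4: identification of the limit.** Let $(\bar S,\bar r,\bar\Theta,\bar y)$ be any subsequential limit in law of $(S,r,\Theta,y)$. By (8), $\bar S\sim\rho_+$ and $\bar r=F(\sigma(\bar S))$.

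The variable $\Theta$ is uniform and independent of $r$, and $y=\Theta\,\mathrm{dist}(br,\mathbb Z)$. Since $b\to\infty$, the pair $(\bar\Theta,\bar y)$ is independent of $\bar r$, hence of $\sigma(\bar S)$. Also $\bar y\sim\mu$ and $\bar y\le\bar\Theta$.

Apply rearrangement conditionally on $\sigma(\bar S)$. It gives $E[\bar y\,\xi(\bar S)]\le\int y^*\xi\,d\rho_+$, with equality only if $\bar y=y^*(\bar S)$ a.s. By (10), equality holds.

On the event $\{|\bar S|\le1-\tau_0,\ \bar\Theta\le\varepsilon\}$ we thus have $y^*(\bar S)\le\varepsilon$, and so
$$\omega_*(\sigma(\bar S))\le\omega(\bar S)\le\mu[0,\varepsilon].$$
By (7) and the independence of $\bar\Theta$ and $\sigma(\bar S)$, this event has probability at most $\varepsilon\tau_0/4$. It is defined by a closed set, so
$$\limsup\Pr\big(|S|\le1-\tau_0\mid\Theta\le\varepsilon\big)\le\tau_0/4.$$
On the other hand, $\Pr(|S|\le\tau_0)\to\tau_0$ by (8).

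The left side of (4) equals $\Pr(|S|\le\tau)-\Pr(|S|\le\tau\mid\Theta\le\varepsilon)$. Its infimum over $\tau\in[\tau_0,1-\tau_0]$ therefore has lower limit at least $3\tau_0/4$. If for every integer $M$ some $b\ge4M$ violated (4), these pairs would form a sequence contradicting this. □

#### 5.1.2 Proof of Theorem 2.2

We use a chained form of Assouad's argument; see [Tsybakov, 2009], Chapter 2. Choose $k_0$ so that $b\ge4M$, and put $q=\lceil3M\sqrt{n/b^3}\,\rceil$.

Changing one coordinate of $\theta$ by $\eta$ changes at most $b$ masses, each by at most $M|\eta|/(bm)$. All masses are at least $1/(4m)$. So the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $4M^2\eta^2/b^3$. If $|\eta|\le1/q$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $1/2$.

Fix $i\in\{1,\dots,m\}$ and all coordinates of $\theta$ except $w=\theta_{j(i)}$. Write
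$$f(w)=z_\theta^\tau(x_i),\qquad e(w)=\mathbb E_\theta|\hat z(x_i)-f(w)|,\qquad\bar e=\int_0^1e(w)\,dw.$$
Integrating the triangle inequality against the minimum of the two laws of the sample gives
$$|f(w)-f(w')|\le2e(w)+2e(w')\qquad\text{if }|w-w'|\le1/q.$$

Split $[0,1]$ into $2q$ equal intervals. In each, pick a point $w_l$ where $e$ is at most its mean over that interval, so that $\sum_le(w_l)\le2q\bar e$. Chaining through these points gives, for all $w,w'\in[0,1]$,
$$|f(w)-f(w')|\le2e(w)+2e(w')+8q\bar e.$$
Averaging over $w\in[0,1]$ and $w'\in[0,\varepsilon]$, we get
$$\int_0^1f-\frac1\varepsilon\int_0^\varepsilon f\le\frac{12q}\varepsilon\,\bar e.$$

Now average over the other coordinates and over $i$. Since $P_\theta\{x_i\}=1/(2m)$, Proposition 2.1 bounds the integrated risk from below by $\varepsilon\tau_0/(48q)$. As $b\asymp\sqrt k$, this is the claim. □

### 5.2 Auxiliary results

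Let $P$ be as in Theorem 3.1, and let $\phi,\psi,D$ belong to its copula $\nu$. These functions do not depend on the sample. Write
$$\Delta_h\varphi(y)=\varphi(y+h)+\varphi(y-h)-2\varphi(y),$$
and let $e_1,\dots,e_d$ be the coordinate vectors.

**Lemma 5.1.** *Let $s\in B$, $u\in[0,1]^d$, $|e|=1$ and $t\ge0$. Wherever the gradients exist,*
$$t\,|(u-\nabla\phi(s))\cdot e|\le D(s,u)+\Delta_{te}\phi(s),\qquad t\,|(s-\nabla\psi(u))\cdot e|\le D(s,u)+\Delta_{te}\psi(u).$$

*Proof.* The inequality $D(s+te,u)\ge0$ reads $t\,u\cdot e\le D(s,u)+\phi(s+te)-\phi(s)$. Convexity gives $-t\nabla\phi(s)\cdot e\le\phi(s-te)-\phi(s)$. Add the two, and repeat with $-e$. The proof for $\psi$ is the same. □

For a convex function $\varphi$ on a line, with second derivative measure $\varphi''$,
$$\Delta_t\varphi(y)=\int(t-|y-y'|)_+\,\varphi''(dy').\tag{12}$$
For $w\ge0$ on $\mathbb R^d$, put $[w]_j=\int\sup_{y_j}w(y)\,dy_{-j}$, where $y_{-j}$ omits the $j$-th coordinate. Identifying $\rho$ and $\nu$ with their densities, we have
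$$\big[\,|s|^{1/2}\rho\,\big]_j\le C,\qquad[\nu]_j\le\sum_x\frac{p_x}{G_j(x_j)-G_j(x_j-)}\le k.\tag{13}$$
The first bound holds because $|y|^{3/2-d}$ is integrable on the unit ball of $\mathbb R^{d-1}$. The sum in the second counts the values of the $j$-th coordinate.

**Lemma 5.2.** *Let $\varphi\in\{\phi,\psi\}$, $\gamma>0$ and $\Lambda\ge1$. Let $w\ge0$ and $0\le\chi\le1$ be Borel functions. For each $y$ with $w(y)>0$, let $T_y\ge0$ be a random variable, with law measurable in $y$, such that*
$$ET_y^2\le\chi(y)^2\gamma^2,\qquad ET_y^4\le\chi(y)^2\Lambda^2\gamma^4.$$
*Then*
$$\int E\big[\Delta_{T_ye_j}\varphi(y)\big]\,w(y)\,dy\le(6+4\log\Lambda)\,\gamma^2\,[\chi w]_j.$$

*Proof.* For $r>0$ we have $(T-r)_+\le\min\{T,T^2/r,T^4/r^3\}$. Hence
$$E(T_y-r)_+\le\chi(y)\min\{\gamma,\ \gamma^2/r,\ \Lambda^2\gamma^4/r^3\}.$$
The minimum has integral $(3/2+\log\Lambda)\gamma^2$ over $r>0$. On each line parallel to $e_j$, the measure $\varphi''$ has mass at most $2$, since $|\partial_j\varphi|\le1$. Insert (12), bound $\chi w$ by its supremum on the line, and integrate. □

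Finally, define $f$ on $B$ by $f(s)=\hat p_x/p_x$ when $Q(s)\in I_x$. Then $Q$ sends $f\rho$ to $\tilde\nu$, and $\mathbb E\|f-1\|_2^2\le K/n$. Here and below, norms are taken with respect to $\rho$.

For a bounded function $w$, the integral $\int w(f-1)\,d\rho$ is the centered mean of the i.i.d. variables $\bar w(X_i)$, where $\bar w(x)$ is the $\rho$-average of $w$ on $Q^{-1}(I_x)$. By Jensen's inequality,
$$\mathbb E\Big(\int w(f-1)\,d\rho\Big)^2\le\frac{\|w\|_2^2}n,\qquad\mathbb E\Big(\int w(f-1)\,d\rho\Big)^4\le\frac{3\|w\|_2^4}{n^2}+\frac{4\|w\|_\infty^2\|w\|_2^2}{n^3}.\tag{14}$$

### 5.3 Proof of Theorem 3.1

Let $H_j$ be the $j$-th marginal c.d.f. of $\tilde\nu$, and put $H(u)=(H_j(u_j))_j$. For every atom $x$ of $P$ we have $H(G(x,v))=G_n(x,v)$. So $H$ sends $\tilde\nu$ to $\nu_n$.

Given the sample, let $U\sim\tilde\nu$, and write $E^*$ for the expectation over $U$. Both
$$\tilde S=\tilde R(U)\qquad\text{and}\qquad\hat S=R_n(H(U))$$
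have law $\rho$. The integrals in (5) and (6) are $E^*|\tilde S-R(U)|$ and $E^*|\hat S-R(U)|$. We first bound the mean gaps
$$\tilde{\mathcal E}=E^*D(\tilde S,U),\qquad\hat{\mathcal E}=E^*D(\hat S,U).$$

#### 5.3.1 Changing the masses

We show that
$$\mathbb E\,\tilde{\mathcal E}\le C\kappa/n.\tag{15}$$

Let $\tilde\phi,\tilde\psi$ be the potentials of $\tilde\nu$. Put $g=\tilde\phi-\phi$ and $\Gamma(s)=D(s,\nabla\tilde\phi(s))$, so that $\tilde{\mathcal E}=\int\Gamma\,d\rho$. Duality for $\tilde\nu$ gives
$$\tilde{\mathcal E}=-\int g\,d\rho+\int(\psi-\tilde\psi)(Q(s))\,f(s)\,\rho(ds).$$
Since $\psi(Q(s))=s\cdot Q(s)-\phi(s)$ and $\tilde\psi(Q(s))\ge s\cdot Q(s)-\tilde\phi(s)$, it follows that
$$\tilde{\mathcal E}\le\int g\,(f-1)\,d\rho.\tag{16}$$

By Lemma 5.1, wherever $\phi$ and $\tilde\phi$ are differentiable,
$$t\,|\nabla g\cdot e|\le\Gamma+\Delta_{te}\phi\qquad(t\ge0,\ |e|=1).\tag{17}$$
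Let $[y,y']\subset B$ be a segment on which this holds a.e. Along its line, $\phi''$ has mass at most $\sqrt d$. So (12) and (17) give $|g(y)-g(y')|\le t^{-1}\int_{[y,y']}\Gamma+\sqrt d\,t$, with the integral taken in arc length. Optimizing in $t$,
$$|g(y)-g(y')|^2\le4\sqrt d\int_{[y,y']}\Gamma.\tag{18}$$
This is a one-dimensional relative of the variance inequality in [Delalande and Mérigot, 2023].

We now split $g$ by a truncated Sobolev integral representation. Let $\ell=K^{-1/(d-1)}/6$. Let $W$ be Lebesgue-uniform on $B$, and put $y_\alpha=y+\alpha(W-y)$. Integrating $\nabla g$ along this path over $\ell|y|\le\alpha\le1$ gives, for $y\in B\setminus\{0\}$,
$$g(y)=E_W\,g(W)+g_0(y)+\int\nabla g(s)\cdot J(s,y)\,\rho(ds),\tag{19}$$
where $g_0(y)=E_W[g(y)-g(y_{\ell|y|})]$ and
$$J(s,y)=\frac{y-s}{\rho(s)\,\mathrm{vol}(B)}\int_{\ell|y|}^1\mathbf 1\Big\{y+\frac{s-y}\alpha\in B\Big\}\frac{d\alpha}{\alpha^{d+1}}.$$

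*The term $g_0$.* Fix $W$ and $\vartheta\in[0,1]$. The map $y\mapsto y_{\vartheta\ell|y|}$ sends $B$ into $B$. It differs from the identity by a map with Lipschitz constant at most $3\ell\le1/2$. So it is injective, has Jacobian at least $2^{-d}$, and increases $|y|$ by a factor at most $3/2$. The image of $\rho$ under it is therefore at most $C\rho$. The segment $[y,y_{\ell|y|}]$ has length at most $2\ell$, and (18) applies to it for a.e. $W$. Hence
$$\|g_0\|_2^2\le C\ell\,E_W\int_0^1\!\!\int\Gamma(y_{\vartheta\ell|y|})\,\rho(dy)\,d\vartheta\le C\ell\,\tilde{\mathcal E}.\tag{20}$$

*The kernel $J$.* The indicator forces $\alpha\ge|s-y|/2$. Using also $\ell|s|\le\ell|y|+|s-y|$, we obtain
$$|J(s,y)|\le C\Big(\frac{|s|}{|s-y|+\ell|s|}\Big)^{d-1}\le CK.$$
Put $\beta=\log(1/\ell)$ if $d=2$, and $\beta=\ell^{2-d}$ if $d\ge3$. The substitution $y=|s|y'$ gives
$$\|J(s,\cdot)\|_2^2\le C|s|\int_{\mathbb R^d}\big(|e_1-y'|+\ell\big)^{2-2d}\,|y'|^{1-d}\,dy'\le C|s|\beta.$$
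Let $\Xi(s)=\int J(s,y)(f(y)-1)\,\rho(dy)$. By (14),
$$\mathbb E|\Xi(s)|^2\le C|s|\,\frac\beta n,\qquad\mathbb E|\Xi(s)|^4\le C|s|\,\frac{\beta^2}{n^2}\Big(1+\frac{K^2}{n\beta}\Big).\tag{21}$$

*Combination.* Insert (19) into (16); the constant term integrates to zero. Use (20) for $g_0$, and (17) with $e=e_j$ and $t=4d|\Xi_j(s)|$. This gives
$$\begin{aligned}\tilde{\mathcal E}&\le\|g_0\|_2\|f-1\|_2+\sum_j\int|\partial_jg|\,|\Xi_j|\,d\rho\\&\le\frac{\tilde{\mathcal E}}2+C\ell\|f-1\|_2^2+\sum_j\int\Delta_{4d|\Xi_j(s)|e_j}\phi(s)\,\rho(ds).\end{aligned}$$
By (13), (21) and Lemma 5.2 with $\chi(s)=|s|^{1/2}$ on $B$,
$$\mathbb E\,\tilde{\mathcal E}\le\frac Cn\Big[\ell K+\beta\log\Big(2+\frac{K^2}{n\beta}\Big)\Big].$$
For $d=2$, the bracket is at most $C\log^2K$. For $d\ge3$, we have $\sqrt K\le\beta\le C\kappa$ and $n\ge K^{3/2}$, so the logarithm is bounded; also $\ell K\le\kappa$. This proves (15).

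#### 5.3.2 Moving the boxes

Assume $n\ge k^{3/2}$. We show that
$$\mathbb E\,\hat{\mathcal E}\le2\,\mathbb E\,\tilde{\mathcal E}+C\sqrt k/n.\tag{22}$$

Put $h(u)=H(u)-u$. The coupling $(\hat S,H(U))$ is optimal, so $E^*[(\hat S-\tilde S)\cdot H(U)]\ge0$. Since $\hat S$ and $\tilde S$ have the same law,
$$\hat{\mathcal E}-\tilde{\mathcal E}=E^*[(\tilde S-\hat S)\cdot U]\le E^*[(\hat S-\tilde S)\cdot h(U)].\tag{23}$$

*Splitting $h$.* Let $\delta=1/\lceil\sqrt k\,\rceil$, so that $n\delta\ge1$. For $0\le u<u'\le1$,
$$h_j(u')-h_j(u)=\int\mathbf 1\{u<Q_j\le u'\}\,(f-1)\,d\rho.$$
As $Q_j$ is uniform under $\rho$, (14) gives
$$\mathbb E|h_j(u')-h_j(u)|^4\le7(i\delta/n)^2\qquad\text{if }|u'-u|\le i\delta,\ i\ge1.\tag{24}$$

Let $\bar h_j$ be the linear interpolant of $h_j$ with knots at the multiples of $\delta$. Put
$$\tilde h_j=h_j-\bar h_j,\qquad\mathrm{Lip}_j(u)=\sup_{u'\in[0,1]\setminus\{u\}}\frac{|\bar h_j(u')-\bar h_j(u)|}{|u'-u|}.$$
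For each fixed $u\in[0,1]$, we claim that
$$\mathbb E|\tilde h_j(u)|^4\le7(\delta/n)^2,\qquad\mathbb E\,\mathrm{Lip}_j(u)^4\le C(n\delta)^{-2}.\tag{25}$$
The first bound holds because $\tilde h_j(u)$ is a convex combination of two increments of length at most $\delta$.

For the second, the signed difference quotient is monotone in $u'$ on each grid interval, so the supremum is attained at a knot. For a knot at distance less than $\delta$ from $u$, the quotient is the slope on one grid interval, with fourth moment at most $7(n\delta)^{-2}$. For a knot at a distance in $[i\delta,(i+1)\delta)$ with $i\ge1$, the numerator is a convex combination of increments of length at most $(i+2)\delta$. By (24), the quotient then has fourth moment at most $C(in\delta)^{-2}$. There are at most two knots for each $i$, and summing over the knots proves (25).

*Using the splitting.* For $S\in\{\hat S,\tilde S\}$, write
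$$S\cdot h(U)=S\cdot\bar h(Q(S))+R(U)\cdot\tilde h(U)+S\cdot\big[\bar h(U)-\bar h(Q(S))\big]+(S-R(U))\cdot\tilde h(U).$$
The first two terms have the same $E^*$-mean for both choices of $S$, so they cancel in (23). Define
$$T_j(s)=8d\,|s|\,\mathrm{Lip}_j(Q_j(s)),\qquad T'_j(u)=8d\,|\tilde h_j(u_j)|.$$
The last two terms are together bounded in absolute value by
$$\frac1{8d}\sum_j\Big(T_j(S)\,|U_j-Q_j(S)|+T_j'(U)\,|S_j-R_j(U)|\Big).$$
Apply Lemma 5.1 to each summand. Then (23) becomes
$$\hat{\mathcal E}-\tilde{\mathcal E}\le\frac{\hat{\mathcal E}+\tilde{\mathcal E}}4+\sum_j\int\Delta_{T_j(s)e_j}\phi(s)\,\rho(ds)+\sum_j\int\Delta_{T'_j(u)e_j}\psi(u)\,\tilde\nu(du).\tag{26}$$

By (13), (25) and Lemma 5.2 with $\chi(s)=|s|^{1/2}$ on $B$, the first sum has mean at most $C/(n\delta)$.

In the second sum, both $T_j'$ and $\tilde\nu$ depend on the sample. Let $x(u)$ be the atom whose box contains $u$. By exchangeability,
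$$\mathbb E\int\Delta_{T'_j(u)e_j}\psi(u)\,\tilde\nu(du)=\int\mathbb E\big[\Delta_{T'_j(u)e_j}\psi(u)\mid X_1=x(u)\big]\,\nu(du).$$
Replacing the observation $X_1$ by a fixed atom changes $h_j$ uniformly by at most $1/n$. It thus changes $\tilde h_j$ by at most $2/n\le2\sqrt{\delta/n}$. So the first bound in (25) holds conditionally, with a larger constant. Lemma 5.2 with $\chi=1$, together with (13), bounds the mean of the second sum by $Ck\delta/n$.

Since $1/\delta+k\delta\le C\sqrt k$, taking expectations in (26) proves (22).

#### 5.3.3 From gaps to ranks

Let $(S,\mathcal E)$ be $(\tilde S,\tilde{\mathcal E})$ or $(\hat S,\hat{\mathcal E})$, and fix a deterministic $t>0$. Since $\mathbb E\,\tilde\nu=\nu$, Lemmas 5.1 and 5.2 and (13) give
$$\mathbb E\,E^*|S_j-R_j(U)|\le\frac{\mathbb E\,\mathcal E}t+\frac1t\int\Delta_{te_j}\psi\,d\nu\le\frac{\mathbb E\,\mathcal E}t+6kt.$$
Optimizing in $t$ and summing over $j$, we get
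$$\mathbb E\,E^*|S-R(U)|\le C\sqrt{k\,\mathbb E\,\mathcal E}.$$
Now (15) gives (5), and (15) with (22) gives (6). □
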